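# PROVER–ESTIMATOR DEBATE WITH EXPONENTIALLY SMALL OR ZERO SOUNDNESS SLACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In prover–estimator debate, an estimator defends against obfuscated arguments by issuing forecasts that the prover cannot exploit. Under signed semantic admissibility and additive level-set optimization, the best known construction achieves soundness slack $\eta$ at cost polynomial in $1/\eta$. The useful values of $\eta$ are exponentially small in the depth, and unrestricted depth was left open. We improve this theorem in two ways. First, we give a randomized estimator whose cost is polynomial in $\log(1/\eta)$, and hence in the depth. It works in the original game for gates with exact optimization. It works for every previously covered gate family if challenges carry a small fee, which changes the reward gap by a factor of at most $e$. Second, in the original game and with only additive optimization, an estimator that may consult the judge can be made deterministic and sound with *zero* slack on *every* input. Two lower bounds explain these conditions. Without fee or judge, logarithmic precision is possible if and only if exact level-set optimization has polynomial-size circuits. Compiling a deterministic estimator requires exponentially many judge calls in the depth, even for AND gates.

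## 1 INTRODUCTION

Debate lets a judge with limited attention supervise an argument that is too large to read (Irving et al., 2018; Brown-Cohen et al., 2024). A claim is split into subclaims, one of them is pursued, and the judge checks only the last. This fails when a dishonest debater can place an error where its opponent cannot find it (Barnes, 2020).

Prover–estimator debate (Brown-Cohen et al., 2026) asks the opponent for probabilities. The prover bets against a forecast, decomposes the claim, and follows one child. Soundness requires forecasts on which a given prover cannot profit. The first executable construction with polynomial width dependence is Theorem 4.2 of *Efficient Prover–Estimator Debate via Signed Level-Set Optimization* (Anonymous, 2026; see also Springer & van Wijland, 2026), which we call SLO. It holds the prover within $\eta$ of the truthful benchmark, on average over inputs, at cost polynomial in $1/\eta$.

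**The precision problem.** At depth $d$ and discount $\rho$, a correct root answer is worth only $\rho^{-(d+1)}$. Soundness constrains that answer only when $\eta$ is smaller still. For $\rho>1$, even a single move of the SLO estimator therefore has a cost bound exponential in $d$. Section 6 of SLO identifies this dependence as a remaining challenge.

**Example 1.1 (One threshold).** *One third of a collection of similar-looking terminal claims are true. The prover bets upward on forecasts $a<1/3$ and downward otherwise, earning $|a-1/3|$ on average. The estimator has three remedies. It can locate the threshold by bisection, using about $\log(1/\eta)$ prover calls. If a bet costs $\gamma\min\{a,1-a\}$, it can stop within $\gamma/6$ of the threshold, since the prover then has no profit at all. If it can rehearse the bet before the judge, it can check whether the bet wins.*

In a debate, the forecasts must be marginals of one distribution that respects a gate, and the judge is many rounds away. We show that all three remedies survive.

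### 1.1 Our Contributions: the Precision Question

> How does the cost of a sound estimator depend on its slack, and is any slack necessary?

1. **Logarithmic Precision.** We construct an estimator that makes $O(w^2\log(2d/\eta))$ prover calls per round at width $w$. Its running time is polynomial in $\log(1/\eta)$, given either exact optimization or a fee of rate about $1/d$ (Theorem 4.1). The fee version covers binary-encoded weighted thresholds.
2. **Zero Slack.** We obtain the SLO inequality with $\eta=0$, for all inputs at once, from one deterministic estimator (Theorem 4.2). The game and the semantic and optimization assumptions are unchanged. The judge access that SLO gives to its compiler is here given to the estimator.
3. **Necessity.** We characterize the gate families that allow logarithmic precision without fee or judge (Theorem 4.4). We also show that no compiler of deterministic estimators can be polynomial in the depth (Theorem 4.5).

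## 2 RELATED WORK

**Recursive and prover–estimator debate.** We take from SLO its model, its signed body, its feedback vector and its telescoping argument. We replace its online optimization and its derandomization. Li et al. (2026) obtain worst-case soundness for a different protocol, in which the opponent solves a fractional-block-sensitivity program with up to $2^w$ constraints and decompositions must preserve truth exactly. They also bound the number of judgments needed to decide the root. Theorem 4.5 uses a similar hidden-leaf argument. It needs an additional step, because a sound estimator need not decide the root.

Table 1: Comparison of guarantees. All costs are also polynomial in the input length, $w$ and $d$. The intermediate randomized estimator of SLO is sound on every input, at cost polynomial in $1/\eta$.

| | SLO | Theorem 4.1(a) | Theorem 4.1(b) | Theorem 4.2 |
|---|---|---|---|---|
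| Scoring | original | fee $\gamma$ | original | original |
| Optimization | additive | additive | exact | additive |
| Estimator | deterministic | randomized | randomized | deterministic, calls judge |
| Slack | $\eta$, on average | $\eta$, every input | $\eta$, every input | $0$, every input |
| Cost polynomial in | $1/\eta$ | $1/\gamma,\ \log(1/\eta)$ | $\log(1/\eta)$ | $\rho^d$ |

**Cutting planes and forecasting.** Without a fee, our local problem is an expected variational inequality. Given an exact oracle, these are solvable at logarithmic precision by accuracy certificates (Nemirovski et al., 2010) or the ellipsoid against hope (Papadimitriou & Roughgarden, 2008; Zhang et al., 2025). Farina & Perdomo (2026) apply them to forecasting. Theorem 4.1(b) adapts this machinery, using the inscribed-ellipsoid method (Tarasov et al., 1988; Khachiyan, 1990). The new step in part (a) is to reach exponentially small error with an oracle of only inverse-polynomial accuracy.

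**Approximation, fees and rehearsal.** Decomposing a point by means of an approximate optimizer goes back to Carr & Vempala (2002). Guessing the largest cost before scaling is a standard device in approximation schemes. Small transaction costs are known to remove arbitrage in markets (Guasoni, 2006; Cotton, 2026). Our rehearsals are rollouts of a base strategy (Tesauro & Galperin, 1996), and we fix their coins as in Adleman (1978).

## 3 MODEL & PROBLEM FORMULATION

### 3.1 Game Interaction

An instance has a language $L$, a distribution $\mu$ on inputs of a fixed length, a depth $d\ge1$, a width $w$, a rational discount $r=1/\rho\in(0,1]$, and a Boolean terminal oracle $\mathcal O$, called the *judge*. For a distribution $\pi$ on $\{0,1\}^w$, let $m(\pi)$ be its vector of marginals.

**Definition 3.1 (Debate).** On input $x$, the prover $A$ and the estimator $B$ play as follows.

(i) The prover announces a bit $A(x)$ and the estimator reports $a_d\in[0,1]$. A trusted draw $Z^{\rm init}\sim\mathrm{Bern}(a_d)$ pays the prover $r_{\rm init}=r^{d+1}\mathbf 1\{Z^{\rm init}=A(x)\}$. Set $q_d=x$.

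(ii) At level $k=d,\dots,1$, the prover announces a sign $\alpha_k\in\{-1,0,1\}$ and $w$ children of $q_k$. The history so far is the *context* $C$. It determines a polynomial-time gate $M_C:\{0,1\}^w\to\{0,1\}$. The estimator reports $\pi_k$, and a trusted draw $Z^k\sim\pi_k$ pays $r_k=r^k\alpha_k(M_C(Z^k)-a_k)$. The prover then selects a child $J$, which becomes $q_{k-1}$ with forecast $a_{k-1}=m_J(\pi_k)$.

(iii) The query $q_0$ names positions in the prover's context-free proof string. The prover announces $\alpha_0\in\{-1,0,1\}$ and receives $r_0=\alpha_0(\mathcal O[q_0]-a_0)$, where $\mathcal O[q_0]$ is the judge's answer on those bits.

The raw score and the truthful benchmark are
$$R=r_{\rm init}+\sum_{k=0}^d r_k,\qquad b_0(x)=r^{d+1}\mathbf 1\{A(x)=L(x)\}.$$

**Definition 3.2 (Challenge fee).** Let $\varphi(a)=\min\{a,1-a\}$. For rational $\gamma\in[0,1]$, put
$$f_k=\gamma r^k|\alpha_k|\varphi(a_k),\qquad R_\gamma=R-\sum_{k=0}^{d-1}f_k .$$
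The original game is the case $\gamma=0$. The fee adds no message and no judgment.

### 3.2 Assumptions

The following are the hypotheses of SLO's Theorem 4.2.

**Assumption 3.3 (Signed semantic admissibility).** Every legal query has a reference answer $g(x,q)\in\{0,1\}$, with $g(x,x)=L(x)$. Write $t_k=g(x,q_k)$, and let $z^\star$ be the reference answers of the submitted children. The prover is deterministic, and every legal history consistent with it satisfies
$$\alpha_k(M_C(z^\star)-t_k)\le0\quad(k\ge1),\qquad \alpha_0(\mathcal O[q_0]-t_0)\le0 .$$

**Assumption 3.4 (Additive level-set optimization).** For $\alpha\ne0$, let $\nu=(1-\alpha)/2$ and $F=M_C^{-1}(\nu)$. A deterministic algorithm receives $C$, rational costs $\|c\|_1\le1$ and an accuracy $\varepsilon$. It recognizes whether $F$ is empty, and otherwise returns $z\in F$ with $c\cdot z\le\min_{z'\in F}c\cdot z'+\varepsilon$. Its time is polynomial in the input length and $1/\varepsilon$.

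We call optimization *exact* if a true minimizer can be found in polynomial time. Ordinary thresholds, CNFs at sign $+1$ and DNFs at sign $-1$ are examples (SLO, Lemma D.1 and Proposition B.2).

**Assumption 3.5 (Encoding and access).** The parameter $n$ bounds the lengths of the input and the public data, including $\rho$ and $\gamma$. Reports are lists of atoms with weights in $2^{-b}\mathbb Z$, where the precision $b$ is chosen with the estimator. Histories have length polynomial in $n,w,d,b$. The prover can be evaluated at polynomial cost on any supplied legal history. Neither $g$ nor $L$ can be queried.

An estimator is *behavioral* if it uses private coins, and *judge-free* if it never calls $\mathcal O$. Expectations include private and trusted coins. Put $S=\sum_{k=0}^dr^k\le d+1$.

## 4 MAIN RESULTS

### 4.1 Soundness at Logarithmic Precision

**Theorem 4.1.** *Under Assumptions 3.3–3.5, for every $\eta\in(0,1]$ and $\gamma\in[0,1]$ there is a uniform, judge-free behavioral estimator $B$ such that*
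$$\mathbb E\big[R_\gamma^{A,B}(x)\big]\le b_0(x)+\eta\qquad\text{for every input }x.$$
*Each report has at most $w+2$ atoms and uses $O(w^2\log(2S/\eta))$ prover calls.*

*(a) If $\gamma>0$, the running time is $\mathrm{poly}(n,w,d,1/\gamma,\log(1/\eta))$.*

*(b) If $\gamma=0$, it is $\mathrm{poly}(n,w,d,\log(1/\eta))$ when optimization is exact, and $\mathrm{poly}(n,w,d,1/\eta)$ otherwise.*

The corresponding count in SLO is $O(w^2S^2/\eta^2)$ prover calls. Our estimator needs no samples and no compilation phase. By averaging, some fixing of its coins is a deterministic estimator of the same size that meets the bound on average over $\mu$. For $\gamma=0$, running it at slack $\eta/4$ and applying the seed selection of SLO (Lemma C.4) recovers their theorem with the smaller number of prover calls per report.

### 4.2 Soundness with Zero Slack

**Theorem 4.2.** *Under Assumptions 3.3–3.5, for every $\beta\in(0,1)$ a randomized compiler outputs, with probability at least $1-\beta$, a deterministic estimator $B$ with oracle access to $A$ and $\mathcal O$ such that*
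$$\mathbb E\big[R^{A,B}(x)\big]\le b_0(x)\qquad\text{simultaneously for all inputs }x.$$
*Reports have at most $w+2$ atoms. Compilation and evaluation take time $\mathrm{poly}(n,w,d,\rho^d,\log(1/\beta))$. The compiler only draws random strings.*

The bound cannot be lowered, since a stable honest prover earns at least $b_0(x)$ against every estimator. The cost bound of SLO already involves $\rho^d$ in the useful range $\eta<r^{d+1}$. In the protocol of Brown-Cohen et al. (2026), all parties have access to the judge. If the judge is a polynomial-time algorithm, its calls can be inlined.

### 4.3 Equilibrium Correctness

A gate is *$\rho_0$-stable* at $z^\star$ if $\Pr[M(Z)\ne M(z^\star)]\le\rho_0\max_i\Pr[Z_i\ne z_i^\star]$ for every random $Z$. A *stable honest prover* announces $L(x)$, uses gates that are $\rho_0$-stable at $z^\star$, and always has $M_C(z^\star)=t_k$ and $\mathcal O[q_0]=t_0$. It plays $\alpha_k=2t_k-1$ and follows a child of largest marginal error.

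An *$\epsilon$-Stackelberg equilibrium* for classes $\mathcal A,\mathcal B$ is a prover $A^*$ together with a response map. Each response minimizes $\mathbb E_\mu R_\gamma$ over $\mathcal B$ to within $\epsilon$, and $A^*$ maximizes the resulting score over $\mathcal A$ to within $\epsilon$.

**Corollary 4.3.** *Suppose $r\rho_0\le1-\gamma$. Let $\mathcal A$ be a class of provers satisfying Assumptions 3.3–3.5 that includes a stable honest prover. Let $\mathcal B$ contain the coin fixings of their estimators from Theorem 4.1. Every $\epsilon$-Stackelberg equilibrium satisfies*
$$\Pr_{x\sim\mu}[A^*(x)\ne L(x)]\le\rho^{d+1}(\eta+2\epsilon).$$
*If $\gamma=0$ and $\mathcal B$ contains the estimators of Theorem 4.2, this holds with $\eta=0$.*

Take $\gamma=1/(d+2)$ and $\rho=\rho_0/(1-\gamma)$, so that $\rho^{d+1}\le e\rho_0^{d+1}$. Root error $\varepsilon_{\rm root}$ then needs only estimators of size $\mathrm{poly}(n,w,d,\log(1/\varepsilon_{\rm root}))$. The SLO bound is polynomial in $\rho_0^{d+1}/\varepsilon_{\rm root}$.

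### 4.4 Hardness

Let $\mathcal G$ be a family of signed gates $(M,\alpha)$ with $\alpha=\pm1$. Each gate has a description that is read from the context and evaluated in polynomial time.

**Theorem 4.4 (Exact optimization is necessary).** *The following are equivalent.*

*(i) For every instance, every admissible prover whose gates with nonzero sign lie in $\mathcal G$, and every $\eta\in(0,1]$, some judge-free behavioral estimator of circuit size $\mathrm{poly}(n,w,d,\log(1/\eta))$ satisfies $\mathbb E_\mu R\le\mathbb E_\mu b_0+\eta$.*

*(ii) Exact level-set optimization for $\mathcal G$ has polynomial-size circuits.*

*The implication from (i) to (ii) uses only $d=\rho=1$. For binary-encoded weighted thresholds, (i) implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, one therefore cannot drop the fee from Theorem 4.1(a), exactness from the logarithmic bound in 4.1(b), or the judge from Theorem 4.2.

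**Theorem 4.5 (Deterministic compilation is exponential in depth).** *Let $w=2$, $\rho=3$ and $0\le\gamma\le1/6$. For each $d$ there are instances with AND gates, a single input and a common polynomial-time admissible prover with the following property. Suppose a compiler makes at most $N$ judge calls and outputs a deterministic estimator that makes at most $N$ judge calls per debate. If it achieves slack $r^{d+1}/2$ with probability at least $2/3$ on each instance, then $N+1\ge(32/27)^{d/5}/102$.*

## 5 PROOF ARCHITECTURE & TECHNICAL OVERVIEW

### 5.1 Cutting Planes and Relative Error

At each context, a cutting-plane method proposes a vector of marginals. We either separate the proposal from the feasible set or realize it approximately by a report. In the second case, the prover's reaction to that report supplies the cut. Linear programming duality then gives a mixture of reports that is sound for every possible reference vector (Appendices A–C).

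An additive oracle cannot realize a proposal to exponential accuracy in polynomial time. It can, however, realize each marginal $m_i$ to within $\gamma\varphi(m_i)$ plus an exponentially small term, with no such relative error in the gate coordinate. The fee pays for exactly this discrepancy.

### 5.2 Rehearsal

For zero slack, we use reports in which each marginal is either logically forced or at distance $\Omega(1/w)$ from both $0$ and $1$. A wrong bet on an unforced coordinate loses a noticeable amount, even against a coarse estimator. Rehearsing such a bet therefore either exhibits a continuation on which it does not profit, or reveals a reference bit. After at most $w$ bits are revealed, the report is safe. Rehearsals use the coarse estimator, so they do not recurse through the depth (Appendix D).

### 5.3 Lower Bounds

A prover that bets toward a target vector forces a judge-free estimator to project that vector onto the convex hull of a level set. Accurate projection yields exact optimization (Appendix E). A deterministic estimator could draw randomness from the trusted samples, but soundness on a true instance limits how much. What remains is too little to find a hidden false leaf (Appendix F).

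## 6 DISCUSSION & IMPLICATIONS

Exponential cost in the depth is not inherent in sound estimation, although it is inherent in compiling a deterministic estimator. Our results do not enlarge the reward gap, so Corollary 4.3 still needs equilibrium tolerance of order $\rho^{-(d+1)}$. We retain semantic admissibility and resettable access to a fixed prover. One case remains open: whether a behavioral estimator with judge access can be polynomial in the depth in the original game, given only additive optimization.

## A CERTIFICATES ON THE CUBE

The lemma below is a form of known results, and we include a proof of the version we need. We use one algorithmic fact. Given an explicit rational polytope with known inner and outer balls, an inscribed ellipsoid with at least $0.99$ of the maximum volume can be computed in polynomial time (Khachiyan & Todd, 1993).

**Lemma A.1.** *Let $p\ge1$ and let $\xi\in(0,1/2]$ be rational. A deterministic algorithm proposes points $y_t\in[0,1]^p$ and receives after each an arbitrary rational reply $\ell_t$ with $\|\ell_t\|_1\le1$. After $O(p\log(1/\xi))$ steps it returns probability weights $\lambda_t$ with*
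$$\sum_t\lambda_t\,\ell_t\cdot(y_t-v)\le\xi\qquad\text{for all }v\in[0,1]^p.$$
*The proposals have $\mathrm{poly}(p,\log(1/\xi))$ bits, whatever the replies. The time is polynomial in $p$ and the lengths of $\xi$ and the replies.*

*Proof.* Let $P_t=\{v\in[0,1]^p:\ell_s\cdot(y_s-v)\ge0\text{ for all }s\le t\}$. Let $W(P)$ be the largest volume of an ellipsoid in $P$. Start at the center of the cube. After step $t$, solve the linear program
$$\max_{v\in[0,1]^p}\ \min_{s\le t}\ \ell_s\cdot(y_s-v).$$
If its value is at most $\xi$, an optimal dual solution is the required $\lambda$. Otherwise all replies are nonzero, and a maximizer $v$ satisfies $(1-\xi)v+\xi[0,1]^p\subseteq P_t$. Hence $W(P_t)\ge\xi^pW(P_0)$.

In that case, compute an ellipsoid in $P_t$ of volume at least $0.99W(P_t)$. Its semi-axes are at most $\sqrt p/2$, so the volume bound makes each at least $\sigma=(\xi/(4p))^p$. Shrink it by the factor $1-1/(100p)$, and move its center by at most $\sigma/(100p)$ to a fixed dyadic grid. The resulting ellipsoid $E$ lies in $P_t$ and has volume at least $0.98W(P_t)$. Its center is $y_{t+1}$.

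We bound the number of steps by Khachiyan's argument. Suppose $\ell_{t+1}\neq0$, and let $E'\subseteq P_{t+1}$ be an ellipsoid. Choose affine coordinates in which $E=\Gamma\mathbb B$ and $E'=c+\Gamma^{-1}\mathbb B$, where $\mathbb B$ is the unit ball and $\Gamma$ is positive diagonal. Then $\operatorname{vol}E\cdot\operatorname{vol}E'=(\operatorname{vol}\mathbb B)^2$. The origin is not interior to $E'$, so $\|\Gamma c\|_2\ge1$.

If an entry of $\Gamma$ is at least $2$, use the ellipsoid $c/2+\frac12(\Gamma+\Gamma^{-1})\mathbb B\subseteq P_t$. Its volume is at least $\frac54\operatorname{vol}\mathbb B$.

Otherwise $\|c\|_2\ge1/2$. The support function $\psi$ of $P_t-c/2$ satisfies
$$\psi(u)+\tfrac12c\cdot u\ge\|\Gamma u\|_2,\qquad\psi(u)-\tfrac12c\cdot u\ge\|\Gamma^{-1}u\|_2 .$$
Thus $\psi\ge0$, and multiplying gives $\psi(u)^2\ge\|u\|_2^2+(c\cdot u)^2/4$. So $P_t$ contains an ellipsoid of volume $\sqrt{1+\|c\|_2^2/4}\,\operatorname{vol}\mathbb B\ge\sqrt{17/16}\,\operatorname{vol}\mathbb B$.

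In both cases $\operatorname{vol}E\cdot\operatorname{vol}E'\le\frac{16}{17}W(P_t)^2$, and therefore $W(P_{t+1})\le0.97W(P_t)$. The algorithm stops once $0.97^t<\xi^p$. □

## B SIGNED GEOMETRY WITH RELATIVE ERROR

Fix a context with gate $M$ and sign $\alpha$, and put $Q=w+1$. The signed body of SLO is $K=\operatorname{conv}U$, where
$$U=\{(z,\zeta)\in\{0,1\}^{w+1}:\alpha(M(z)-\zeta)\le0\}.$$
For $\alpha=0$, $U$ is the whole Boolean cube. Otherwise $U=(\{0,1\}^w\times\{1-\nu\})\cup(F\times\{\nu\})$.

### B.1 From Additive to Relative Optimization

**Lemma B.1 (Constrained calls).** *Let $0<\theta\le1/4$. Prescribe some bits of $z$, and give the other coordinates costs $|c_i|\le1$. One oracle call at accuracy $\theta/(w(w+1))$ decides whether some $z\in F$ obeys the prescription. If so, it returns one whose cost is within $\theta$ of the least possible.*

*Proof.* Add a penalty of $w+1$ for each violated prescription. The objective is affine in $z$, and its linear part has $\ell_1$-norm at most $w(w+1)$. After normalization, the oracle minimizes it to within $\theta$. The unpenalized cost ranges over an interval of length at most $w$. Every violating vector is therefore worse than every obeying vector by at least $1>\theta$. □

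**Lemma B.2 (Relative optimization).** *Suppose $F\ne\emptyset$. Given $h\in\mathbb Q^w$ and $o\in\{0,1\}^w$, at most $w+1$ such calls find $z\in F$ with*
$$h\cdot z+\theta\sum_i|h_i|\,|z_i-o_i|\ \ge\ \max_{z'\in F}h\cdot z'.$$

*Proof.* Make one call with zero costs that prescribes $z_i=o_i$ whenever $h_i\ne0$. For each $j$ with $h_j\ne0$, make a call that prescribes $z_j\ne o_j$, prescribes $z_i=o_i$ whenever $|h_i|>|h_j|$, and uses costs $-h_i/|h_j|$ elsewhere. Return the candidate with the largest left-hand side.

Let $z'$ be a maximizer. If it agrees with $o$ on the support of $h$, the first call returns a vector of equal value. Otherwise, among the coordinates where $z'$ differs from $o$, let $j$ maximize $|h_j|$. Then $z'$ obeys the prescription of call $j$. That call returns $z$ with $h\cdot z\ge h\cdot z'-\theta|h_j|$ and $|z_j-o_j|=1$. □

### B.2 Separating or Realizing a Proposal

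Fix $\delta\in(0,1]$. Let $\varepsilon$ be the largest power of two not exceeding $\delta/50$, and set $b=\lceil\log_2((w+2)/\varepsilon)\rceil$ and $\theta=\gamma/4$. A *lifted report* is a convex combination of at most $w+2$ points of $U$ with weights in $2^{-b}\mathbb Z$. We write its mean as $u=(m,\bar\zeta)$. Its projection $\pi$ to the first $w$ coordinates is a legal report, with
$$m(\pi)=m,\qquad\alpha\big(\mathbb E_\pi M(Z)-\bar\zeta\big)\le0.\tag{1}$$

**Lemma B.3.** *Given rational $y\in[0,1]^Q$, one can find either*

*(i) a vector $\ell$ with $\|\ell\|_1=1$ and $\ell\cdot(y-v)\ge\varepsilon$ for all $v\in K$, or*

*(ii) a lifted report with $|\bar\zeta-y_Q|\le5\varepsilon$ and $|m_i-y_i|\le5\varepsilon+\gamma\varphi(m_i)$ for all $i\le w$.*

*The number of oracle calls and the remaining work are polynomial in $n$, $w$, $\log(1/\varepsilon)$ and the length of $y$. The calls have accuracy $\gamma/(4w(w+1))$ if $\gamma>0$, and $\varepsilon$ if $\gamma=0$.*

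*Proof.* Choose $o\in\{0,1\}^w$ with $|o_i-y_i|\le1/2$. For $s\in U$, define radii
$$\varrho_i(s)=2\varepsilon+\theta|s_i-o_i|\quad(i\le w),\qquad\varrho_Q(s)=2\varepsilon.$$
For any $h\in\mathbb Q^Q$ we can find $s\in U$ with
$$h\cdot s+\sum_i|h_i|\varrho_i(s)\ \ge\ \max_{v\in K}h\cdot v+\varepsilon\|h\|_1.\tag{2}$$
This is immediate if $h=0$ or $\alpha=0$. Otherwise, treat the two pieces of $U$ separately and keep the candidate with the larger left side. The last coordinate is constant on each piece. The cube piece is optimized exactly. If $F$ is nonempty, use Lemma B.2 when $\gamma>0$. When $\gamma=0$, use one oracle call at accuracy $\varepsilon$ with costs $-h_i/\|h\|_1$.

Run Lemma A.1 with $p=Q$ and $\xi=\varepsilon/(4Q)$. Read each proposal $y'_t$ as the direction $h_t=2y'_t-\mathbf 1\in[-1,1]^Q$. Find $s_t$ by (2), and define $s'_t$ by
$$s'_{t,i}=s_{t,i}+\operatorname{sign}(h_{t,i})\varrho_i(s_t).$$
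The left side of (2) equals $h_t\cdot s'_t$. If $h_t\cdot y>h_t\cdot s'_t$, then $h_t/\|h_t\|_1$ satisfies (i), and we stop. Otherwise reply with $(s'_t-y)/(2Q)$, which has $\ell_1$-norm at most one.

If we never stop in this way, the returned weights satisfy
$$\sum_t\lambda_t(s'_t-y)\cdot(h_t-h)\le\varepsilon\qquad\text{for all }h\in[-1,1]^Q.$$
Each $(s'_t-y)\cdot h_t$ is nonnegative, so $\|y-\sum_t\lambda_ts'_t\|_1\le\varepsilon$. Put $\bar s=\sum_t\lambda_ts_t$. Since $o_i$ is a bit, $\sum_t\lambda_t|s_{t,i}-o_i|=|\bar s_i-o_i|$. Hence
$$|\bar s_i-y_i|\le3\varepsilon+\theta|\bar s_i-o_i|\quad(i\le w),\qquad|\bar s_Q-y_Q|\le3\varepsilon.$$

Carathéodory elimination rewrites $\bar s$ on at most $w+2$ of these vertices in polynomial time. Round the weights to multiples of $2^{-b}$, preserving their sum and changing each by at most $2^{-b}$. Every coordinate of the mean moves by at most $\varepsilon$. This gives the bound on $\bar\zeta$. With $e_i=|m_i-o_i|$, it also gives $|m_i-y_i|\le5\varepsilon+\theta e_i$.

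Finally, $e_i\le\frac12+5\varepsilon+e_i/4$ and $\varepsilon\le1/50$, so $e_i\le4/5$. Therefore $e_i\le4\min\{e_i,1-e_i\}=4\varphi(m_i)$, and $\theta e_i\le\gamma\varphi(m_i)$. □

### B.3 The Local Mixture

**Lemma B.4.** *Let an arbitrary rule assign to each lifted report a rational vector $D$ with $\|D\|_1\le2$. Using $O(w\log(1/\varepsilon))$ evaluations of the rule and applications of Lemma B.3, one can find lifted reports and dyadic probability weights $\lambda_t$ such that*
$$\sum_t\lambda_t\Big[D_t\cdot(u_t-v)-\gamma\sum_{i\le w}|D_{t,i}|\varphi(m_{t,i})\Big]\le\delta\qquad\text{for all }v\in K.\tag{3}$$

*Proof.* Run Lemma A.1 with $p=Q$ and $\xi=\varepsilon/2$, applying Lemma B.3 to each proposal $y_t$. In case (i), reply with $\ell$. In case (ii), evaluate the rule and reply with $D_t/2$.

Let $\lambda'$ be the returned weights, and let $\Lambda$ be their total on steps of type (ii). For every $v$ in the nonempty set $K$,
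$$\tfrac12\sum_{t\text{ of type (ii)}}\lambda'_tD_t\cdot(y_t-v)\ \le\ \frac\varepsilon2-(1-\Lambda)\varepsilon\ \le\ \Lambda\varepsilon.$$
The first inequality rules out $\Lambda=0$. With $\lambda=\lambda'/\Lambda$ on these steps, we get $\sum_t\lambda_tD_t\cdot(y_t-v)\le2\varepsilon$. Lemma B.3(ii) gives
$$D_t\cdot(u_t-y_t)\le10\varepsilon+\gamma\sum_{i\le w}|D_{t,i}|\varphi(m_{t,i}).$$
So the left side of (3) is at most $12\varepsilon$. Each bracket has absolute value at most $3$. Rounding $\lambda$ to dyadic weights within $\ell_1$-distance $\varepsilon$ raises the bound to $15\varepsilon\le\delta$. □

## C LOGARITHMIC PRECISION: THE ESTIMATOR AND ITS PROOF

*Proof of Theorem 4.1.* Set $\delta=\eta/S$ and $\Phi_k=r^k\alpha_k(t_k-a_k)$.

**Internal levels.** Fix a level-$k$ context $C$ consistent with $A$, and a lifted report with projection $\pi$. For each atom $z$, evaluate $A$ on the history extended by $\pi$ and $z$. This gives its selected child $J(z)$ and its next sign $\alpha^-(z)$. As in SLO, put
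$$\chi_i=\sum_z\pi(z)\alpha^-(z)\mathbf 1\{J(z)=i\},\qquad D=(-\chi,\ r\alpha_k).$$
Then $\|D\|_1\le2$. The estimator applies Lemma B.4 to this rule, draws $t\sim\lambda$ with fresh private coins, and publishes $\pi_t$.

Admissibility places $v^\star=(z^\star,t_k)$ in $U$. For a fixed report, (1) and the inheritance of marginals give
$$\mathbb E[r_k]-\Phi_k\le r^k\alpha_k(\bar\zeta-t_k),\qquad\mathbb E[\Phi_{k-1}]=r^{k-1}\chi\cdot(z^\star-m).$$
The two right sides sum to $r^{k-1}D\cdot(u-v^\star)$. Also $|\chi_i|\le\Pr[J=i,\ \alpha^-\ne0]$, so
$$\mathbb E[f_{k-1}]\ge r^{k-1}\gamma\sum_i|\chi_i|\varphi(m_i).$$
Applying (3) at $v^\star$ yields
$$\mathbb E[r_k-f_{k-1}-\Phi_k+\Phi_{k-1}\mid C]\le r^{k-1}\delta.$$
Terminal admissibility says $r_0\le\Phi_0$. Let $\mathcal T$ be any history consistent with $A$ that ends with the level-$j$ sign. Summing over the remaining levels gives
$$\mathbb E\Big[\sum_{k\le j}r_k-\sum_{k<j}f_k\ \Big|\ \mathcal T\Big]\le\Phi_j+\delta\sum_{k<j}r^k.\tag{4}$$
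This holds however the earlier reports in $\mathcal T$ were chosen.

**The root.** For a dyadic forecast $a$, put $D(a)=r(2A(x)-1)-\mathbb E[\alpha_d\mid a]$. It has absolute value at most $2$ and takes $O(1)$ prover calls to compute. Direct calculation gives
$$\mathbb E[r_{\rm init}+\Phi_d\mid a]-b_0(x)=r^dD(a)(a-L(x)).$$
Run Lemma A.1 with $p=1$ and $\xi=\varepsilon$. Round each proposal to a grid point $a^{(t)}$ and reply with $D(a^{(t)})/2$. Then round the returned weights to dyadic ones within $\ell_1$-distance $\varepsilon$. The certificate and the two roundings each contribute at most $2\varepsilon$, so
$$\sum_t\lambda_tD(a^{(t)})(a^{(t)}-L(x))\le6\varepsilon\le\delta.$$
Report $a^{(t)}$ with probability $\lambda_t$. Together with (4) at $j=d$, this gives $\mathbb ER_\gamma\le b_0(x)+S\delta=b_0(x)+\eta$.

**Cost.** A report needs $O(w\log(2S/\eta))$ feedback evaluations, each with $O(w)$ prover calls. No evaluation invokes a later estimator move. Proposal lengths in Lemma A.1 do not depend on the replies, and every reply is computed from proposals, Boolean vertices or a dyadic report. All numbers therefore have length polynomial in $n,w,d,\log(1/\eta)$. The oracle accuracies in Lemma B.3 now give (a) and (b). □

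*Proof of Corollary 4.3.* Let the stable honest prover face any estimator, and put $e_k=\mathbb E|a_k-t_k|$. Stability gives $\mathbb Er_k\ge r^ke_k-r^k\rho_0e_{k-1}$. Since $\varphi(a)\le|a-t|$ for a bit $t$, we also have $\mathbb Ef_{k-1}\le\gamma r^{k-1}e_{k-1}$. The condition $r\rho_0+\gamma\le1$ then gives
$$\mathbb E[r_k-f_{k-1}]\ge r^ke_k-r^{k-1}e_{k-1}.$$
Summing, and adding $\mathbb Er_0=e_0$ and $\mathbb Er_{\rm init}=r^{d+1}(1-e_d)$, shows $\mathbb ER_\gamma\ge r^{d+1}$.

The equilibrium score is thus at least $r^{d+1}-\epsilon$. Because $\mathcal B$ contains a sound response to $A^*$, that score is at most $r^{d+1}\Pr[A^*(x)=L(x)]+\eta+\epsilon$. Rearranging proves both statements. □

## D ZERO SLACK BY REHEARSAL

This appendix proves Theorem 4.2. Put $\kappa=2^{-\lceil\log_2(w+1)\rceil}$ and $\tau=\kappa r^d/4$.

### D.1 Harmless Histories

Let $B^0$ be the estimator of Theorem 4.1 with $\gamma=0$ and $\eta=\tau$. Under Assumption 3.4 it runs in time $\mathrm{poly}(n,w,d,\rho^d)$. Its grid contains $\kappa$. Write $B^0_\sigma$ for this estimator with private tape $\sigma$.

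For a history $\mathcal T$ as in (4), let $V_\sigma(\mathcal T)$ be the expected remaining reward $\sum_{k\le j}r_k$ when $B^0_\sigma$ takes over. By (4), $\mathbb E_\sigma V_\sigma(\mathcal T)\le\Phi_j+\tau$.

The compiler draws $N$ private tapes $\sigma_1,\dots,\sigma_N$ and, independently, $N$ tapes for simulating trusted draws. Let $\widehat V_i(\mathcal T)$ be the average remaining reward of $B^0_{\sigma_i}$ over the latter tapes. It is computable using $A$ and $\mathcal O$.

There are at most $2^{n'}$ histories over all inputs, where $n'$ is polynomial, and scores have absolute value at most $d+2$. By Hoeffding's inequality and a union bound, some $N=\mathrm{poly}(n',d,1/\tau,\log(1/\beta))$ ensures, with probability at least $1-\beta/2$, that for all $\mathcal T$ and $i$,
$$\frac1N\sum_{i'}V_{\sigma_{i'}}(\mathcal T)\le\Phi_j+2\tau,\qquad|\widehat V_i(\mathcal T)-V_{\sigma_i}(\mathcal T)|\le\tau.$$
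Assume this event. Call $\mathcal T$ *harmless* if $\widehat V_i(\mathcal T)\le-\tau$ for some $i$, and call the first such $\sigma_i$ its *witness*. Two facts follow.

**(H1)** From a harmless history, the witness gives expected remaining reward at most $0$.

**(H2)** If $\Phi_j\le-\kappa r^j$, the history is harmless, because $\min_i\widehat V_i\le\Phi_j+3\tau\le-\tau$.

### D.2 Firm Play

*Firm play* is defined at contexts with $\alpha=0$ or $a\in\{0,1\}$. There the set
$$G=\{z:\alpha(M(z)-a)\le0\}$$
is either the whole cube or $F$. Lemma B.1 with zero costs and $\theta=1/4$ therefore extends any partial assignment to a point of $G$ whenever this is possible. Start with the empty partial assignment $P$.

1. Find $z^0\in G$ extending $P$. If none exists, use $B^0_{\sigma_1}$ for the rest of the debate. For each $i$, look for $z^i\in G$ that extends $P$ and has $z^i_i\ne z^0_i$. Call $i$ *free* if one exists, and *forced* otherwise. Form $\pi$ by assigning mass $\kappa$ to $z^i$ for each free $i$, and the remaining mass to $z^0$.
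2. For each atom $z$ of $\pi$, use $A$ to obtain the next history $\mathcal T_z$, with child $J$ and sign $\alpha^-$. Call $z$ a *bet* if $\alpha^-\ne0$ and $J$ is free. If some bet has a history that is not harmless, take the first one, add $z_J=(1+\alpha^-)/2$ to $P$, and return to step 1.
3. Publish $\pi$. If the trusted draw is a bet, use its witness for the rest of the debate. Otherwise continue with firm play.

The mass of $z^0$ is at least $1-w\kappa\ge\kappa$. A free coordinate thus has marginal in $[\kappa,1-\kappa]$. The marginal of a forced coordinate is the bit shared by all extensions of $P$ in $G$. Hence firm play is defined whenever step 3 continues it. Coordinates assigned by $P$ are forced, so step 2 returns to step 1 at most $w$ times.

**Lemma D.1.** *Call a level-$k$ history* clear *if $\alpha_k=0$ or $a_k=t_k$. From a clear history, firm play gives expected remaining reward at most $0$.*

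*Proof.* We use induction on $k$. At level zero, $r_0\le\Phi_0=0$.

For $k\ge1$, admissibility gives $\alpha(M(z^\star)-a)=\alpha(M(z^\star)-t_k)\le0$, so $z^\star\in G$. We claim that $z^\star$ always extends $P$. Suppose a bet has $z^\star_J\ne(1+\alpha^-)/2$. Since $J$ is free, $\alpha^-(z^\star_J-m_J)\le-\kappa$. By (H2) its history is harmless, so it is not used to extend $P$. This proves the claim.

Consequently step 1 never fails, and every forced coordinate has $m_i=z_i^\star$. The published report is supported on $G$, so $r_k\le0$ on every draw. After a bet, (H1) bounds the expected remaining reward by $0$. After any other draw the next history is clear, and the induction hypothesis applies. □

### D.3 The Root

For a bit $a$, let $B^{[a]}$ report $a$ at the root and then begin firm play. Lemma D.1 gives
$$\mathbb ER^{A,B^{[L(x)]}}(x)\le b_0(x).\tag{5}$$
The compiler draws a second, independent list of tapes for trusted draws. By Hoeffding's inequality and a union bound, a list of length $\mathrm{poly}(n,d,\rho^d,\log(1/\beta))$ estimates the expected score of $B^{[1-A(x)]}$ to within $r^{d+1}/3$ for all $x$, except with probability $\beta/2$. The final estimator plays $B^{[1-A(x)]}$ if this estimate is at most $r^{d+1}/2$, and $B^{[A(x)]}$ otherwise.

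Suppose $A(x)\ne L(x)$. By (5), the estimate is at most $r^{d+1}/3$. The estimator therefore plays $B^{[L(x)]}$, whose expected score is at most $0=b_0(x)$.

Suppose $A(x)=L(x)$. The estimator plays either $B^{[L(x)]}$ or a strategy with expected score at most $\frac56r^{d+1}$. Both meet the bound $b_0(x)=r^{d+1}$.

With the tapes fixed, the estimator is deterministic and can recompute its mode from the transcript. The root test simulates firm play, firm play simulates $B^0$, and $B^0$ simulates no estimator. Each layer makes polynomially many calls to the next, which gives the stated cost. □

## E NECESSITY OF EXACT OPTIMIZATION

In this appendix and the next, the prover's proof string is $0101\cdots$. A terminal query can present any string of a given length to the judge by naming one position from each consecutive pair.

*Proof of Theorem 4.4.* If (ii) holds, use its circuits as the oracle in Theorem 4.1(b). Now assume (i).

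**The instance.** A *task* is a triple $y=(M,\alpha,p)$ with $(M,\alpha)\in\mathcal G$, $F\ne\emptyset$ and $p\in\mathbb Q^w$. Let $\Delta(p)$ be the $\ell_\infty$-distance from $p$ to $\operatorname{conv}F$. Choose a distribution $P_y$ on $F$ whose mean $p'$ attains this distance.

Fix $\eta$ and any distribution $\mu_0$ on tasks of a common length $s$ and width $w$. Inputs are pairs $x=(y,j)$, with $y\sim\mu_0$ and a uniform label $j\in\{0,1\}^N$. Draw a table of independent vectors $z^\star(y,j)\sim P_y$. Take $d=\rho=1$. The root gate is $M$, the judge answers $z^\star(x)_i$ on child $i$, and $L(x)=M(z^\star(x))=\nu$.

The prover announces $1-\nu$ and plays the sign $\alpha$. It then selects $J$ maximizing $|p_J-m_J|$ and plays $\alpha_0=\operatorname{sign}(p_J-m_J)$. It runs in polynomial time and does not depend on the table, so calls to it can be inlined. It is admissible with equality, and $b_0=0$.

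**The score.** For a root forecast $a$, we have $\mathbb Er_{\rm init}=|a-\nu|$ and $r_1=\mathbf 1\{Z\notin F\}-|a-\nu|$. Fix a judge-free circuit and average over the table. The terminal reward becomes $\alpha_0(p'_J-m_J)\ge\|p-m\|_\infty-\Delta(p)$. The averaged score is therefore at least $\mathbb EX$, where
$$X=\pi(F^c)+\|p-m(\pi)\|_\infty-\Delta(p).$$

As a function of the table, the score of a fixed circuit is an average of $2^N$ independent variables in $[-3,3]$, one for each label. It deviates from its mean by more than $\eta$ with probability at most $2\exp(-2^N\eta^2/18)$. There are $2^{\mathrm{poly}(s,N,\log(1/\eta))}$ circuits of the size promised by (i). For a suitable $N=O(s+\log(1/\eta))$, some table makes all these deviations at most $\eta$. Applying (i) to that table gives a circuit with $\mathbb EX\le2\eta$.

**Projection circuits.** Let $m'$ be the mean of $\pi$ conditioned on $F$. If $\pi(F)=0$, let $m'$ be any point of $F$. In both cases $\|m'-m\|_\infty\le\pi(F^c)$, so
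$$X\ge\|p-m'\|_\infty-\Delta(p)\ge0.\tag{6}$$
By Markov's inequality, $X\le4\eta$ with probability at least $1/2$. Fixing the label and all coins gives a deterministic circuit that outputs such a report for at least half of the $\mu_0$-mass. Apply this repeatedly, with $\mu_0$ uniform on the tasks not yet covered. At most $s+1$ circuits cover all tasks of length $s$ and width $w$.

Given a gate, first run these circuits with $p=(\frac12,\dots,\frac12)$ and $\eta=1/16$. If $F\neq\emptyset$, then $\Delta(p)\le1/2$, so some output has $\pi(F^c)\le3/4$. Testing all output atoms thus decides emptiness and finds a point of $F$. Use that point whenever $\pi(F)=0$.

For general $p$ and $\eta$, keep the output whose $m'$ is closest to $p$. By (6), we obtain an explicit distribution on $F$ with
$$\Delta(p)\le\|p-m'\|_\infty\le\Delta(p)+4\eta,\tag{7}$$
from circuits of size $\mathrm{poly}(s,\log(1/\eta))$.

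**Optimization.** Let $\|c\|_1\le1$ and $\mathrm{OPT}=\min_{z\in F}c\cdot z$. The function $\Psi(p)=c\cdot p+\Delta(p)$ is convex and $2$-Lipschitz on $\mathbb R^w$. Its minimum on $[0,1]^w$ is at most $\mathrm{OPT}$, and (7) evaluates it to any precision.

We use Theorem 4.3.13 of Grötschel et al. (1988). It says that a convex function on $\mathbb R^w$, given by an oracle that evaluates it to any requested precision, can be weakly minimized over a centered convex body with a membership oracle in oracle-polynomial time. For the cube and the Lipschitz function $\Psi$, it yields $p$ with $\Psi(p)\le\mathrm{OPT}+\eta$, in time polynomial in the input length and $\log(1/\eta)$. Applying (7) at this point gives
$$c\cdot m'\le c\cdot p+\|p-m'\|_\infty\le\mathrm{OPT}+5\eta.$$
Choose $5\eta$ below the reciprocal of a common denominator of $c$. The cheapest atom of the distribution is then an exact minimizer. This proves (ii).

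Finally, consider the gate $\mathbf 1\{\sum_ia_iz_i\ge T\}$ at sign $-1$, with costs proportional to the weights $a_i$. An exact minimizer has total weight $T$ precisely when some subset has that weight. Hence (ii) for weighted thresholds gives polynomial-size circuits for Subset Sum. □

## F THE COST OF DETERMINISM

*Proof of Theorem 4.5.* The argument is a complete binary AND tree with $2^d$ leaves. The judge $\mathcal O_*$ accepts every leaf, so $L(x)=1$. For each leaf $u$, the judge $\mathcal O_u$ rejects only $u$, so $L(x)=0$. Reference answers are obtained by evaluating the tree. The prover announces $1$, always plays $+1$, and follows the child of smaller marginal, breaking ties to the left. It is admissible in every instance. Note that $|R_\gamma|\le2$.

Fix compiler coins that produce a successful estimator $B$ under $\mathcal O_*$.

**Soundness limits the trusted randomness.** Under $\mathcal O_*$, put $e_k=\mathbb E[1-a_k]$ and $p_k=\Pr[Z^k\ne(1,1)]$. The prover's choice of child gives $p_k\le2e_{k-1}$. Also $\mathbb Er_k=r^k(e_k-p_k)$ and $\mathbb Ef_{k-1}\le\gamma r^{k-1}e_{k-1}$. Summing as in the proof of Corollary 4.3, with $r=1/3$ and $\gamma\le1/6$, gives
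$$\mathbb ER_\gamma\ \ge\ r^{d+1}+\sum_{k=1}^d r^k\big(3(1-\gamma)e_{k-1}-p_k\big)\ \ge\ r^{d+1}+\frac14\sum_{k=1}^dr^kp_k.\tag{8}$$
Since $B$ has slack at most $r^{d+1}/2$, it follows that $\sum_kr^kp_k\le2r^{d+1}$.

Let $j=\lfloor2d/5\rfloor$. Call an execution *regular* if $Z^k=(1,1)$ for all $k\le d-j$. Irregular executions have probability at most $2r^{j+1}\le2\cdot3^{-2d/5}$. Both players are deterministic, so the trusted draws determine the execution. There are thus at most $2\cdot4^j\le2\cdot27^{d/5}$ regular executions.

**Most leaves are rarely touched.** An execution *touches* a leaf if the estimator or the verifier asks the judge about it. Each execution touches at most $N+1$ leaves. Let $T_u$ be the probability of touching $u$ under $\mathcal O_*$.

Discard the leaves queried by the compiler or touched by a regular execution. These number at most $3(N+1)27^{d/5}$. Over the other leaves, $\sum_uT_u\le2(N+1)3^{-2d/5}$. At most $48(N+1)27^{d/5}$ of them have $T_u\ge r^{d+1}/8$, and we discard these too. The discarded fraction is at most
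$$\phi=51(N+1)(27/32)^{d/5}.$$

**Failure on every remaining leaf.** For a remaining $u$, the same compiler coins produce the same $B$ under $\mathcal O_u$. Couple the two debates by using the same trusted coins. They agree unless $u$ is touched. By (8), the expected score under $\mathcal O_u$ is at least $r^{d+1}-4T_u>r^{d+1}/2$. The benchmark there is zero, so compilation fails.

Successful coins for $\mathcal O_*$ have probability at least $2/3$. For a uniform $u$, compilation therefore fails with probability at least $\frac23(1-\phi)$. This must be at most $1/3$. Hence $\phi\ge1/2$, which is the claimed bound on $N$. □
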